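# Pooling Curvature Across Units: When Personalized Continuous-Treatment Policies Escape the $n^{-4/5}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward has bounded curvature in a continuous treatment, kernel methods estimate the value of a policy with mean-squared error $n^{-4/5}$. Namkoong, Scheinfeld, Xu and Zheng improve this rate when the first-stage curvature error vanishes, but curvature that is merely bounded cannot be estimated uniformly. We determine when the barrier can be broken without estimating it. The reward is a mixture of bounded-curvature response curves, with covariate loadings from an arbitrary bounded class $\mathcal G$. If $\mathcal G$ is learnable, the minimax error for a fixed policy is $o(n^{-4/5})$ if and only if the policy assigns no single treatment to a positive share of the population. If $\mathcal G$ is not learnable, the barrier persists in the worst case even for such policies. For every $\mathcal G$ we also find the distribution-free minimax rate over policies whose assigned treatments have a bounded density. It is governed by one approximation sequence $e_N(\mathcal G)$, up to a logarithm in general and up to constants when $e_N\asymp N^{-\gamma}$, where it equals $n^{-(4+2\gamma)/(5+2\gamma)}$. An explicit estimator attains it: its smoothing bias is a product of two approximation errors, while its variance is the sum of their costs. We obtain confidence intervals of length $o(n^{-2/5})$, sharp rates for multidimensional treatments, and matching regret bounds for policy learning.

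## 1 Introduction

Personalized prices and doses are deterministic functions of individual characteristics. In logged data, almost no unit receives exactly the treatment that such a policy prescribes, so evaluation relies on nearby treatments. With two treatment derivatives, this creates a bias of order $h^2$ and a variance of order $(nh)^{-1}$. The resulting mean-squared error is $n^{-4/5}$ [Kennedy et al., 2017, Kallus and Zhou, 2018, Colangelo and Lee, 2020, Kallus and Uehara, 2020].

Namkoong et al. [n.d.] ask whether flexible learning can improve this rate without more smoothness in the treatment. Their triply robust estimator has error $n^{-4/5}r_n^{2/5}$, where $r_n$ measures the curvature of the first-stage error. Their sufficient condition for $r_n\to0$ is that the first stage learns the curvature. Under bounded curvature alone, no first stage does this uniformly: the rewards $0$ and $\lambda^{-2}\sin(\lambda a)$ become indistinguishable as $\lambda\to\infty$, while their curvatures stay apart. This leaves open when the barrier can be broken uniformly over a model.

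We answer this question for mixtures of response curves, with any class of covariate loadings. The main idea is that a personalized policy spreads its prescriptions over many treatment levels. Curvature that is shared across units then enters the policy value only through an average over those levels. This average can be estimated accurately although the curvature itself cannot. Only the curvature that cannot be predicted from other units causes smoothing bias.

Our first contribution is an estimator built on this idea. It adds to the triply robust estimator a correction that pools units through a linear smoother with $N$ degrees of freedom. If the smoother approximates the loadings with error $e_N$, the bias falls from $h^2$ to $h^2e_N$. The variance rises only from $1/(nh)$ to $1/(nh)+N/n$.

The second contribution is a converse for every class of loadings. We show that
$$\inf_{N\ge1}\{N^{-4}e_N^2+N/n\}$$
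is the distribution-free minimax rate, exactly for regularly decaying $e_N$ and within a factor $\log n$ otherwise. The proof turns the failure of all linear smoothers into a hard evaluation problem.

The third contribution is a dichotomy. Personalization breaks the barrier for all covariate laws exactly when the loading class is learnable, in the usual sense of finite fat-shattering dimension. For such a class, a fixed policy escapes the barrier exactly when its prescription has no atoms. The policy need not be smooth, and the covariates need not have a density.

Two earlier results are closest to ours. Under joint Hölder smoothness, Chen and Gao [2025] show that integrals over submanifolds, such as the graph of a smooth policy, have the classical minimax rate. When the reward is exactly linear in a fixed finite set of covariate features, Sengupta and Imai [2026] obtain root-$n$ inference by balancing, and they discuss deterministic policies whose prescriptions have a bounded density. These rates are the two ends of our formula. Section 4.5 gives further comparisons.

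**Organization.** Section 2 sets out the model and Section 3 constructs the estimator. Section 4 contains the risk bound, the limit distribution and the two characterizations. Section 5 treats multidimensional treatments, policy learning and unknown propensities. Section 6 concludes, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Problem setting

The data are $n$ independent copies of $(X,A,Y)$. The covariate $X$ lies in a standard Borel space, and the treatment $A$ lies in $\mathcal A=[0,1)^d$. Write $m_0(a,x)=\mathbb E[Y(a)\mid X=x]$, and let $f_0(a\mid x)$ be the density of $A$ given $X$. For a measurable policy $\theta$, we call $T=\theta(X)$ the *prescription*. The target is
$$V(\theta)=\mathbb E[m_0(T,X)].$$

The fits $\hat m$ and $\hat f$ come from an auxiliary sample and are treated as fixed. The choice $\hat m=0$ is allowed. Put
$$\Delta=\hat m-m_0,\qquad \delta=1-f_0/\hat f,\qquad \eta=\|\Delta\delta\|,\qquad\text{where }\|D\|^2:=\mathbb E\int_{\mathcal A}D(a,X)^2\,da .$$

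Fix $s>0$ and let $\ell=\lceil s\rceil-1$. For a curve $\phi$ on $\mathcal A$, let $[\phi]_s$ be the largest $(s-\ell)$-Hölder constant of its derivatives of order $\ell$. Let $\|\phi\|_s$ be $[\phi]_s$ plus the largest supremum norm of its derivatives of order at most $\ell$. The leading case is $s=2$, $d=1$, where $[\phi]_2=\|\phi''\|_\infty$.

### 2.2 Heterogeneity classes and pricing examples

Let $Z=\chi(X)$ be known features with values in a space $\mathcal Z$. A *heterogeneity class* is a set $\mathcal G$ of measurable functions $\mathcal Z\to[-1,1]$ that contains the constant $1$. We take $\mathcal G$ to be pointwise measurable, so that suprema and minimizers below can be taken measurable. Let $\mathcal M(\mathcal G)$ consist of the mixtures
$$(a,x)\mapsto\int\phi_\omega(a)\,g_\omega(\chi(x))\,\mu(d\omega),\qquad \|\phi_\omega\|_s\le1,\quad g_\omega\in\mathcal G,$$
where $\mu$ is a probability measure and the integrands are jointly measurable. Our model is
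$$\Delta\in r\,\mathcal M(\mathcal G).\tag{2.1}$$
The radius $r$ need not tend to zero. With $\hat m=0$, (2.1) is a model for the reward itself. It contains every curve with $\|\phi\|_s\le r$, so it imposes no extra treatment smoothness.

**Example 2.1 (Latent customer segments).** Suppose demand is $\sum_j\pi_j(x)q_j(a)$, where the segment shares $\pi_j$ are unknown members of $\mathcal G$ and the demand curves $q_j$ have bounded curvature. Revenue then lies in a multiple of $\mathcal M(\mathcal G)$.

**Example 2.2 (Flexible learners).** Taking $\mathcal G$ to be the leaf indicators of trees of bounded depth gives ensembles with a nonparametric revenue curve in each leaf. Taking $\mathcal G$ to be a class of neural networks gives product representations like those of Kaddour et al. [2021]. The number of components is unrestricted.

The relevant complexity is the error of the best linear smoother with $N$ degrees of freedom. With $\|\cdot\|_F$ the Frobenius norm and $N>0$ real, define
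$$e_N:=\sup_{p\ge1}\ \sup_{z_1,\dots,z_p\in\mathcal Z}\ \min_{S\in\mathbb R^{p\times p}:\ \|S\|_F^2\le N}\ \sup_{g\in\mathcal G}\ \frac1p\sum_{j=1}^p\Big|g(z_j)-\sum_{i=1}^pS_{ji}\,g(z_i)\Big|.\tag{2.2}$$
This quantity is nonincreasing in $N$ and at most one. Any orthogonal projection of rank at most $N$ is feasible.

The class $\mathcal G$ *$\epsilon$-shatters* $z_1,\dots,z_p$ if there are levels $y_1,\dots,y_p$ such that, for each $\omega\in\{\pm1\}^p$, some $g_\omega\in\mathcal G$ satisfies $\omega_j(g_\omega(z_j)-y_j)\ge\epsilon$ for all $j$. We call $\mathcal G$ *learnable* if, for every $\epsilon>0$, its $\epsilon$-shattered sets have bounded size. This is the condition that characterizes distribution-free uniform laws of large numbers [Alon et al., 1997].

## 3 The Curvature-Pooled Estimator

All bandwidths belong to $\{1,\tfrac12,\tfrac14,\dots\}$. Let $K_h$ be the orthogonal projection in $L^2(\mathcal A)$ onto functions that are polynomials of degree at most $\ell$ on each half-open dyadic cube of side $h$. We write $K_h(t,a)$ for its kernel.

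### 3.1 Estimator and basic comparison

Choose bandwidths $b\le h$ and an $n\times n$ smoother matrix $S$ that depends only on the covariates. Define
$$\xi_i=\frac{Y_i-\hat m(A_i,X_i)}{\hat f(A_i\mid X_i)},\qquad u_i(a)=\sum_{j=1}^nS_{ji}\{K_b(T_j,a)-K_h(T_j,a)\},\qquad w_i(a)=K_h(T_i,a)+u_i(a).$$
The estimator is
$$\hat V=\frac1n\sum_{i=1}^n\big\{\hat m(T_i,X_i)+w_i(A_i)\,\xi_i\big\}.\tag{3.1}$$

When $S=0$, this is the estimator of Namkoong et al. [n.d.] with a projection kernel. The new term estimates the smoothing bias of unit $j$ from similar units $i$ whose *realized* treatments lie near the prescription of $j$. Their own prescriptions may be far away.

### 3.2 A product expansion

Let $\hat\Lambda_b=(nb^d)^{-1}\max_Q\#\{j:T_j\in Q\}$, where $Q$ ranges over the dyadic cubes of side $b$. The following result is deterministic.

**Theorem 3.1 (Errors multiply and costs add).** *For any curves $\phi_1,\dots,\phi_n$ with $\|\phi_i\|_s<\infty$,*
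$$\Big|\frac1n\sum_i\Big\{\phi_i(T_i)-\int w_i\phi_i\Big\}\Big|\le \frac{Ch^s}{n}\sum_j\Big[\phi_j-\sum_iS_{ji}\phi_i\Big]_s+Cb^s\max_j[\phi_j]_s.\tag{3.2}$$
*Moreover,*
$$\frac1n\sum_i\|u_i\|_2^2\le C\hat\Lambda_b\|S\|_F^2,\qquad \frac1n\sum_i\|w_i\|_2^2\le C\big(h^{-d}+\hat\Lambda_b\|S\|_F^2\big).\tag{3.3}$$
*The constant $C$ depends only on $s$ and $d$.*

For a constant policy, $\hat\Lambda_b=b^{-d}$, and the fine bandwidth has its usual cost. When $T$ has a bounded density, $\hat\Lambda_b$ stays bounded in mean until $b^d$ reaches $\log n/n$. The fine bandwidth is then nearly free.

## 4 Theoretical Properties

Constants $c,C>0$ may depend on $s$, $d$ and the bounds $c_0$ and $\Lambda$ introduced below. They depend on $\mathcal G$ only where a statement places a regularity condition on it.

### 4.1 Identification and regularity

**Assumption 4.1.**

(a) **Unconfoundedness.** $\mathbb E[Y\mid A,X]=m_0(A,X)$.

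(b) **Overlap.** $c_0\le f_0,\hat f\le1/c_0$ for some $c_0\in(0,1]$.

(c) **Smoothness.** $|\hat m|\le1$ and $\sup_x\|\Delta(\cdot,x)\|_s\le r\le1$.

(d) **Moments.** $\mathbb E[(Y-m_0(A,X))^4\mid A,X]\le3$.

The numerical bounds in (c) and (d) are normalizations.

### 4.2 Finite-sample bias and variance

Take either $R_i=X_i$ for all $i$, or $R_i=T_i$ for all $i$. Suppose that $S$ is a function of $R_1,\dots,R_n$ with $\|S\|_F^2\le N$. Define
$$\Delta_i(a)=\mathbb E[\Delta(a,X_i)\mid R_i],\qquad \rho=\frac1n\sum_j\Big[\Delta_j-\sum_iS_{ji}\Delta_i\Big]_s,\qquad \Lambda_b=b^{-d}\max_Q\mathbb P(T\in Q).$$
For $s=2$, $\rho$ is the curvature error that remains after pooling.

**Theorem 4.2 (Mean-squared error).** *Under Assumption 4.1, if $n\ge3$ and $nb^d\ge\log n$, then*
$$\mathbb E(\hat V-V(\theta))^2\le C\Big\{h^{2s}\,\mathbb E\rho^2+r^2b^{2s}+\big(h^{-d}+N\Lambda_b\big)\Big(\frac1n+\eta^2\Big)\Big\}.\tag{4.1}$$
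*If (2.1) holds, $R_i=X_i$, and $S$ attains the inner minimum in (2.2) at $Z_1,\dots,Z_n$, then $\rho\le re_N$.*

The bound requires no smoothness of the propensity or the policy. In a randomized experiment, $\eta=0$.

### 4.3 Asymptotic normality

Let $\zeta_i=\hat m(T_i,X_i)+K_h(T_i,A_i)\xi_i$ and $\hat v=n^{-1}\sum_i\zeta_i^2$.

**Theorem 4.3 (Asymptotic normality).** *Consider any sequence of laws, policies and fits that satisfies the conditions for (4.1), with $\operatorname{Var}(Y\mid A,X)$ bounded away from zero. Suppose*
$$h^d(1+N\Lambda_b)\to0,\qquad n\eta^2\to0,\qquad nh^d\big(h^{2s}\mathbb E\rho^2+r^2b^{2s}\big)\to0 .$$
*Then $\sqrt{n/\hat v}\,\{\hat V-V(\theta)\}\xrightarrow{d}\mathcal N(0,1)$, and $\hat v=O_p(h^{-d})$.*

Pooling therefore removes the bias without changing the first-order standard error. For example, let $s=2$, $d=1$ and $e_N\lesssim N^{-\gamma}$ with $\gamma>0$, and let $T$ have a bounded density. The choices $h\asymp n^{-1/(5+2\gamma)}/\log n$, $N=1/(h\log n)$ and $b\asymp\log n/n$ meet the first and third conditions. The resulting intervals are uniformly valid and have length $o_p(n^{-2/5})$.

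### 4.4 The minimax rate and the $n^{-4/5}$ barrier

A *design* consists of the covariate law, $\chi$, $\theta$, $f_0$ and $\hat m$. Its minimax risk is
$$\mathfrak R_n=\inf_{\tilde V}\ \sup\ \mathbb E(\tilde V-V(\theta))^2,$$
where the supremum is over outcome laws satisfying Assumption 4.1 and (2.1). The estimator $\tilde V$ may use the design, which strengthens the lower bounds.

Fix $\Lambda\ge1$. Let $\mathfrak R_n^*$ be the supremum of $\mathfrak R_n$ over designs in which $T$ has a density bounded by $\Lambda$. Set
$$\Psi_n=\inf_{N\ge1}\Big\{r^2N^{-2s/d}e_N^2+\frac Nn\Big\}.$$

**Theorem 4.4 (Minimax rate for every heterogeneity class).** *Let $s>d/2$, $n\ge n_0(s,d)$ and $n^{-1/2}\le r\le1$. For every $\mathcal G$,*
$$\frac{c\,\Psi_n}{\log n}\le\mathfrak R_n^*\le C\,\Psi_n .$$
*The logarithm can be removed if*
$$0<e_N\le C_{\mathcal G}\,e_{2N}\quad\text{for all }N>0.\tag{4.2}$$
*In particular, if $e_N\asymp N^{-\gamma}$ for $N\ge1$, then*
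$$\mathfrak R_n^*\asymp r^{2/(2\sigma+1)}\,n^{-2\sigma/(2\sigma+1)},\qquad \sigma=\frac sd+\gamma.\tag{4.3}$$
*The estimator (3.1) attains the upper bound for every $r\le1$ whenever $\eta^2\le1/n$. It does not use the covariate law.*

Treatment smoothness and covariate approximability thus add in the exponent. At $s=2$, $d=1$ and $\gamma=0$, formula (4.3) is the rate $n^{-4/5}r^{2/5}$ of Namkoong et al. Every $\gamma>0$ improves the power of $n$, even with $r$ fixed.

The next theorem needs neither a density nor a rate of approximation. Let $h_n$ be the smallest bandwidth that is at least $n^{-1/(2s+d)}$. Let $\tau_n$ be the largest probability that $T$ assigns to a dyadic cube of side $h_n$.

**Theorem 4.5 (When the barrier breaks).** *Let $s>0$ and $r=1$.*

*(a) Suppose $\mathcal G$ is learnable. Along any sequence of designs,*
$$\mathfrak R_n=o\big(n^{-2s/(2s+d)}\big)\quad\Longleftrightarrow\quad\tau_n\to0 .$$
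*For a fixed design, this happens if and only if $\theta(X)$ has no atoms.*

*(b) Suppose $\mathcal G$ is not learnable. There are designs, one for each $n$, with uniformly distributed prescriptions and $\mathfrak R_n\ge c\,n^{-2s/(2s+d)}$.*

One can also avoid modeling the covariates and simply pool units with similar prescriptions. Write $\bar\Delta_t(a)=\mathbb E[\Delta(a,X)\mid T=t]$. In this case the rate is exact for each individual policy.

**Corollary 4.6 (Pooling by prescription).** *Let $s$, $n$ and $r$ be as in Theorem 4.4. For some $\beta\in(0,1]$, replace (2.1) by the condition $[\bar\Delta_t-\bar\Delta_{t'}]_s\le r|t-t'|^\beta$. For every design in which $T$ has a density bounded by $\Lambda$, the minimax risk has the order in (4.3) with $\sigma=(s+\beta)/d$.*

For example, suppose the average curvature of revenue among customers who are prescribed price $t$ is Lipschitz in $t$. The optimal rate is then $n^{-6/7}$, whatever the dimension of $X$.

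### 4.5 Comparison with existing results

The table specializes our results to $s=2$, $d=1$ and $r=1$. Appendix A.9 verifies the entries.

| Heterogeneity class | $e_N$ | $\mathfrak R_n^*$ |
|---|---|---|
| Not learnable | $\asymp1$ | $\asymp n^{-4/5}$ |
| Indicators with VC dimension $k$ | $\lesssim N^{-1/(2k)}$ | $\lesssim n^{-(4k+1)/(5k+1)}$ |
| $\beta$-Hölder ball on $[0,1]^k$ | $\asymp N^{-\beta/k}$ | $\asymp n^{-(4k+2\beta)/(5k+2\beta)}$ |
| Monotone functions of one feature | $\asymp N^{-1}$ | $\asymp n^{-6/7}$ |
| Contained in a finite-dimensional space | eventually $0$ | $\asymp n^{-1}$ |

The last row is the model of Sengupta and Imai [2026]. For an infinite-dimensional class, pooling alone would leave a bias bound of order $e_N$ and give the exponent $\gamma$. Smoothing alone gives $s/d$. Reaching their sum requires the product in (3.2).

There is no conflict with Chen and Gao [2025]. A joint Hölder ball contains ridges of height $h^s$ and width $h$ along the graph of a smooth policy. Theorem 4.5 shows that, for an atomless policy, such ridges cannot be assembled from a learnable class of loadings.

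Donoho [1994] relates the minimax risk for a linear functional to a modulus of continuity. Mou et al. [2023] develop this approach for off-policy problems, with lower bounds for convex classes and matching upper bounds for reproducing kernel Hilbert spaces. Theorem 4.4 evaluates the worst-case modulus for every $\mathcal M(\mathcal G)$ and attains it.

The algebra behind (3.2) is the Boolean sum of blending approximation [Gordon, 1971]. Sums over pairs of units also appear in higher-order influence functions [Robins et al., 2008, Bonvini and Kennedy, 2022]. There they reduce the term $\Delta\delta$. Here they reduce the smoothing bias, which is present even when the propensity is known.

## 5 Extensions and Pricing Applications

Throughout this section, $s>d/2$.

### 5.1 Multidimensional treatments

A seller may set $d$ prices from fewer than $d$ customer scores, in which case $T$ typically has no density. For an integer $1\le\alpha<d$, let $\mathfrak R^*_{n,\alpha}$ be the supremum of $\mathfrak R_n$ over designs with $\mathbb P(T\in Q)\le\Lambda b^\alpha$ for every dyadic cube $Q$ of every side $b$.

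**Theorem 5.1 (Partial personalization).** *Let $n$ and $r$ be as in Theorem 4.4, and let $e_N\asymp N^{-\gamma}$ with $\gamma>0$. If $s\ne\gamma(d-\alpha)$, then*
$$\mathfrak R^*_{n,\alpha}\asymp r^{2/(2\sigma+1)}n^{-2\sigma/(2\sigma+1)},\qquad\sigma=\min\Big\{\frac{s+\alpha\gamma}{d},\ \frac{s}{d-\alpha}\Big\}.$$
*If $s=\gamma(d-\alpha)$, the lower bound is unchanged and the upper bound has an extra factor $\log^2n$.*

When heterogeneity is simple enough, each dimension of personalization removes one treatment dimension from the rate.

### 5.2 From policy evaluation to policy learning

Let $\Theta$ be a finite class of policies whose prescriptions have densities bounded by $\Lambda$. Split the sample into $J=\lceil\log_2(4|\Theta|)\rceil$ blocks of size $n'=\lfloor n/J\rfloor$. Estimate each value by the median of the blockwise estimators (3.1), following the median device of Nemirovsky and Yudin [1983]. Let $\hat\theta$ maximize this estimate.

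**Theorem 5.2 (Regret).** *Under Assumption 4.1 and (2.1), if $n'\ge n_0$ and $\eta^2\le1/n'$, then*
$$\mathbb E\Big[\max_{\theta\in\Theta}V(\theta)-V(\hat\theta)\Big]\le C\sqrt{\Psi_{n'}}.$$
*If $r=1$, $e_N\asymp N^{-\gamma}$ and $|\Theta|\le n$, the bound is $O\big((\log n/n)^{\sigma/(2\sigma+1)}\big)$ with $\sigma=s/d+\gamma$. For every such $\mathcal G$ and all large $n$, there are a design and such a class $\Theta$ on which every rule with values in $\Theta$ has worst-case expected regret at least of this order.*

For $s=2$, $d=1$ and $\gamma>0$, this improves on $n^{-2/5}$ by a power of $n$. No exponential tail condition is needed.

### 5.3 Dispensing with the propensity score

For many classes, the optimal rate needs neither $\hat f$ nor a bandwidth. We use the augmented minimax linear estimator of Hirshberg and Wager [2021]. Let $\hat\nu\in\mathbb R^n$ minimize
$$F(\nu)=r^2\sup_{\|\phi\|_s\le1,\ g\in\mathcal G}\Big(\frac1n\sum_ig(Z_i)\{\nu_i\phi(A_i)-\phi(T_i)\}\Big)^2+\frac1{n^2}\sum_i\nu_i^2,$$
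and set $\hat V^{\rm bal}=n^{-1}\sum_i\{\hat m(T_i,X_i)+\hat\nu_i(Y_i-\hat m(A_i,X_i))\}$.

**Theorem 5.3 (Unknown propensity).** *Let Assumption 4.1 and (2.1) hold, let $n\ge n_0$, and let $T$ have a density bounded by $\Lambda$. Suppose that the covering numbers of $\mathcal G$ satisfy*
$$\int_0^1\sup_P\sqrt{\log\mathcal N(\epsilon,\mathcal G,L^2(P))}\,d\epsilon<\infty,$$
*where $P$ ranges over finitely supported laws. Then $\mathbb E(\hat V^{\rm bal}-V(\theta))^2\le C\Psi_n$.*

The entropy condition holds for all VC classes, including leaves of bounded depth and ReLU networks of fixed architecture.

## 6 Conclusion and Future Directions

For mixtures of response curves, the $n^{-4/5}$ barrier has two sources: atoms in the prescription and heterogeneity that is not learnable. When both are absent, pooling breaks it with no further treatment smoothness. The size of the gain is set by how well linear smoothers approximate the heterogeneity class.

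Several questions remain. Theorem 4.4 concerns the worst design, and particular policies can be easier. It assumes $s>d/2$ and leaves a logarithmic gap when (4.2) fails. We do not claim that the dependence on $\eta$ in (4.1) is optimal, and we have not studied data-driven selection of $\mathcal G$.

## A Appendix

### A.1 Kernel facts

The following facts are used throughout.

- **(K1)** $K_h(t,a)$ vanishes unless $t$ and $a$ share a cube. It is bounded by $Ch^{-d}$ and integrates to one in $a$. Hence $h^{-d}\le\int K_h(t,a)^2da\le Ch^{-d}$.
- **(K2)** $\|\phi-K_h\phi\|_\infty\le Ch^s[\phi]_s$.
- **(K3)** If $\phi$ is in the range of $K_h$, then $\sup_Q\phi^2\le Ch^{-d}\int_Q\phi^2$ on each dyadic cube $Q$ of side $h$.

Facts (K1) and (K3) follow by rescaling a fixed finite-dimensional space of polynomials. For (K2), subtract a Taylor polynomial on each cube and use (K1). The ranges of the $K_h$ are nested, so $K_b-K_h$ is an orthogonal projection when $b\le h$.

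### A.2 Analysis of bias and variance

*Proof of Theorem 3.1.* Exchanging the sums over $i$ and $j$ gives
$$\sum_i\Big\{\phi_i(T_i)-\int w_i\phi_i\Big\}=\sum_j\Big\{(I-K_b)\phi_j+(K_b-K_h)\Big(\phi_j-\sum_iS_{ji}\phi_i\Big)\Big\}(T_j).$$
Applying (K2) at both bandwidths proves (3.2).

For $\phi\in L^2(\mathcal A)$, put $\tilde\phi=(K_b-K_h)\phi$. By (K3),
$$\sum_j\tilde\phi(T_j)^2\le Cn\hat\Lambda_b\|\tilde\phi\|_2^2\le Cn\hat\Lambda_b\|\phi\|_2^2.$$
Since $\int u_i\phi=\sum_jS_{ji}\tilde\phi(T_j)$, Cauchy–Schwarz gives $\|u_i\|_2^2\le Cn\hat\Lambda_b\sum_jS_{ji}^2$. Summing over $i$ and using (K1) proves (3.3). □

*Proof of Theorem 4.2.* We first bound $\hat\Lambda_b$. Let $n_Q$ count the prescriptions in $Q$. Note that $\Lambda_b\ge1$ and $b^{-d}\le n$. Jensen's inequality and the binomial moment generating function give
$$\mathbb E\max_Qn_Q\le\log\sum_Q\mathbb E\exp(n_Q)\le\log n+2nb^d\Lambda_b\le3nb^d\Lambda_b .$$
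Thus $\mathbb E\hat\Lambda_b\le3\Lambda_b$. Removing unit $i$ lowers $\hat\Lambda_b$ by at most $(nb^d)^{-1}\le1$ and leaves a variable independent of $R_i$. Therefore
$$\mathbb E[\hat\Lambda_b\mid R_i]\le4\Lambda_b.\tag{A.1}$$

Let $\mathcal F=\sigma(R_1,\dots,R_n)$. Given $\mathcal F$, the functions $w_i$ are fixed and the observations are independent. Assumption 4.1 yields
$$\operatorname{Var}(\hat V\mid\mathcal F)\le\frac Cn\Big(1+\frac1n\sum_i\|w_i\|_2^2\Big).$$
By (3.3), this has mean at most $C(h^{-d}+N\Lambda_b)/n$.

Next, $\mathbb E[w_i(A_i)\xi_i\mid X_i,\mathcal F]=-\int w_i(a)\,\Delta(a,X_i)\{1-\delta(a,X_i)\}\,da$. Hence
$$\begin{aligned}\mathbb E[\hat V\mid\mathcal F]-V(\theta)={}&\frac1n\sum_i\big\{\mathbb E[m_0(T_i,X_i)\mid R_i]-V(\theta)\big\}+\frac1n\sum_i\Big\{\Delta_i(T_i)-\int w_i\Delta_i\Big\}\\&+\frac1n\sum_i\int w_i(a)\,\mathbb E[(\Delta\delta)(a,X_i)\mid R_i]\,da.\end{aligned}\tag{A.2}$$
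The first term has second moment at most $C/n$. By (3.2), the second is at most $C(h^s\rho+rb^s)$ in absolute value. The square of the third is at most
$$C(h^{-d}+N\hat\Lambda_b)\cdot\frac1n\sum_i\mathbb E\Big[\int(\Delta\delta)^2(a,X_i)\,da\ \Big|\ R_i\Big].$$
By (A.1), its mean is at most $C(h^{-d}+N\Lambda_b)\eta^2$. This proves (4.1).

Finally, under (2.1) the triangle inequality gives
$$\rho\le r\int\frac1n\sum_j\Big|g_\omega(Z_j)-\sum_iS_{ji}g_\omega(Z_i)\Big|\,\mu(d\omega)\le re_N.\qquad\square$$

### A.3 Asymptotic normality

*Proof of Theorem 4.3.* Write $\hat V-V(\theta)$ as the sum of three terms:

1. the average $n^{-1}\sum_i(\zeta_i-\mathbb E[\zeta_i\mid R_i])$;
2. the average $n^{-1}\sum_iu_i(A_i)\xi_i$, centered conditionally on $\mathcal F$;
3. the expression (A.2).

By (3.3), the second term has second moment at most $CN\Lambda_b/n$. The third was bounded above. Under the stated conditions, both are $o_p((nh^d)^{-1/2})$.

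By (K1), overlap and the moment conditions,
$$|\mathbb E[\zeta_i\mid R_i]|\le C,\qquad\mathbb E\zeta_i^2\asymp h^{-d}\to\infty,\qquad\mathbb E\zeta_i^4\le Ch^{-3d}.$$
The first term is therefore an i.i.d. average whose summands have variance $(1+o(1))\mathbb E\zeta_1^2$. Its Lyapunov ratio is $O(1/(nh^d))$, which tends to zero because $nh^d\ge\log n$. The same moment bounds and Chebyshev's inequality give $\hat v/\mathbb E\zeta_1^2\to1$ in probability. Slutsky's lemma completes the proof. □

### A.4 From linear approximation to hard designs

For a function $D$ on $\mathcal A\times\mathcal X$, where $\mathcal X$ is the covariate space, write $V(D)=\mathbb E D(T,X)$.

**Lemma A.1 (Two points).** *Fix a design. If $\Delta=\pm\lambda D$ is allowed by the model for every $\lambda\in[0,r]$, then*
$$\mathfrak R_n\ge c\,V(D)^2\min\{r^2,\ (n\|D\|^2)^{-1}\}.$$

*Proof.* Take standard normal noise and $m_0=\hat m\pm\lambda D$, where $\lambda^2$ is the displayed minimum. The two values differ by $2\lambda|V(D)|$. The Kullback–Leibler divergence between the samples is at most $2n\lambda^2\|D\|^2/c_0\le2/c_0$. Every test then errs with probability at least $\frac14\exp(-2/c_0)$ under one of the two laws [Tsybakov, 2009, Theorem 2.2], which gives the claim. □

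A *certificate* on $z_1,\dots,z_p$ is a finite convex combination of matrices $(\psi_j\,g(z_i))_{j,i}$ with $\psi\in[-1,1]^p$ and $g\in\mathcal G$. Its entries lie in $[-1,1]$, and its principal submatrices are again certificates. For any $S$,
$$\sup_{g\in\mathcal G}\sum_j\Big|g(z_j)-\sum_iS_{ji}g(z_i)\Big|=\sup_B\{\operatorname{tr}B-\langle S,B\rangle\},$$
where $B$ ranges over certificates. The finite-dimensional minimax theorem therefore gives
$$e_N=\sup_{p,\ z_1,\dots,z_p,\ B}\ \frac{\operatorname{tr}B-\sqrt N\,\|B\|_F}{p}.\tag{A.3}$$
Since $\|B\|_F\le p$, it follows that $e_N$ is continuous in $N$.

The number of points in (A.3) may be arbitrarily large. The next lemma reduces it to about $N$.

**Lemma A.2 (Extraction).** *Let $e_N>0$ and $J=\lceil\log_2(2/e_N)\rceil$. With $N'=N/J$, there is a number $t\ge e_N/2$ such that, for every positive integer $M\le\max(1,N')$, some $M\times M$ certificate satisfies*
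$$\min_jB_{jj}\ge t,\qquad\|B\|_F^2\le8t^2M.\tag{A.4}$$
*Under (4.2), the same holds for some $N'\in[cN,N]$, where $c$ depends only on $C_{\mathcal G}$.*

*Proof.* By (A.3), choose a certificate with $\operatorname{tr}B-\sqrt N\|B\|_F>pe_N/2$. For $1\le l\le J$, let
$$E_l=\{j:\ 2^{l-2}e_N<B_{jj}\le2^{l-1}e_N\},$$
and let $B^{(l)}$ be the corresponding principal submatrix. The remaining indices contribute at most $pe_N/2$ to the trace. For any positive numbers $N_l$ with $\sum_lN_l\le N$, Cauchy–Schwarz gives
$$\sum_l\operatorname{tr}B^{(l)}>\sqrt N\,\|B\|_F\ge\sum_l\sqrt{N_l}\,\|B^{(l)}\|_F .$$
Hence some level $l$ satisfies
$$\operatorname{tr}B^{(l)}>\sqrt{N_l}\,\|B^{(l)}\|_F.\tag{A.5}$$

Put $N'=N_l$, $t=2^{l-2}e_N$ and $q=|E_l|\ge1$. Since $\operatorname{tr}B^{(l)}\le\sqrt q\,\|B^{(l)}\|_F$, we have $q>N'$. Since $\operatorname{tr}B^{(l)}\le2tq$, we also have $\|B^{(l)}\|_F^2\le4t^2q^2/N'$.

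Select $M$ indices from $E_l$ uniformly without replacement. The squared diagonal entries of the resulting submatrix sum to at most $4t^2M$. If $M\ge2$, its squared off-diagonal entries have expected sum at most
$$(M/q)^2\,\|B^{(l)}\|_F^2\le4t^2M^2/N'\le4t^2M.$$
Some selection therefore satisfies (A.4). The choice $N_l=N/J$ proves the first claim.

Under (4.2), choose $N_l=N/(2l^2)$ instead. Inserting $B^{(l)}$ into (A.3) and using (A.5) gives $e_{N_l/4}\ge\operatorname{tr}B^{(l)}/(2q)\ge t/2$. Thus
$$2^{l-3}e_N\le e_{N/(8l^2)}\le C_{\mathcal G}^{\lceil\log_2(8l^2)\rceil}e_N .$$
The left side grows exponentially in $l$ and the right side polynomially. So $l$ is bounded in terms of $C_{\mathcal G}$, and $N'\ge cN$. □

**Lemma A.3 (Embedding).** *Let $1\le\alpha\le d$ and $L\ge1$ be integers, let $M=L^\alpha$, and let $b\in(0,1/L]$ be real. For any $M\times M$ certificate $B$, there are a design with $T$ uniform on $[0,1)^\alpha\times\{0\}^{d-\alpha}$ and a function $D\in\mathcal M(\mathcal G)$ such that*
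$$V(D)=c\,b^s\,\frac{\operatorname{tr}B}{M},\qquad\|D\|^2\le C\,b^{2s+d-\alpha}\,\frac{\|B\|_F^2}{M^2}.$$
*If $B$ satisfies (A.4), this design has*
$$\mathfrak R_n\ge c\min\{r^2b^{2s}t^2,\ Mb^{\alpha-d}/n\}.\tag{A.6}$$

*Proof.* Index the points of the certificate by $i\in\{0,\dots,L-1\}^\alpha$. Let $X$ be uniform on $[0,1)^\alpha$, and set $\chi(x)=z_i$ when $Lx-i\in[0,1)^\alpha$. Take $\theta(x)=(x,0)$, $f_0=1$ and $\hat m=0$.

Fix a smooth, nonzero function $\varphi\ge0$ with compact support in $(0,1)^\alpha$. Write $a=(a',a'')$ with $a'\in[0,1)^\alpha$. For $\psi\in[-1,1]^M$, put
$$\phi_\psi(a)=c_1b^s\exp(-|a''|^2/b^2)\sum_j\psi_j\,\varphi(La'-j).$$
The summands have disjoint supports and $L\le1/b$. So the derivatives of order $k\le\ell+1$ are bounded by $Cc_1b^{s-k}$. Using the bound of order $\ell+1$ for distances below $b$, and that of order $\ell$ for larger distances, gives $\|\phi_\psi\|_s\le1$ when $c_1$ is small.

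Form $D$ from the functions $\phi_\psi(a)g(\chi(x))$ with the convex weights that define $B$. For $x$ in cell $i$,
$$D(a,x)=c_1b^s\exp(-|a''|^2/b^2)\sum_jB_{ji}\,\varphi(La'-j).$$
Integration gives the formulas for $V(D)$ and $\|D\|^2$. Lemma A.1 then gives (A.6). □

### A.5 The minimax rate and the dichotomy

*Proof of Theorem 4.4.*

**Upper bound.** At $N_0=n^{d/(2s+d)}$, the objective defining $\Psi_n$ is at most $2N_0/n$. We may therefore restrict attention to $1\le N\le2N_0$. Let $h$ be the smallest bandwidth at least $N^{-1/d}$, and let $b$ be the smallest bandwidth with $nb^d\ge\log n$. For $n\ge n_0$, we have $b\le h$. Because $s>d/2$, we also have $b^{2s}\le C/n$. Theorem 4.2, with $\Lambda_b\le\Lambda$ and $\rho\le re_N$, bounds the risk by $C(r^2N^{-2s/d}e_N^2+N/n)$. Optimizing over $N$ gives $C\Psi_n$.

**Lower bound.** Lemma A.1 with $D=1$ gives $\mathfrak R_n^*\ge c/n$. This suffices if $r^2e_1^2\le1/n$, since then $\Psi_n\le2/n$.

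Otherwise, by continuity, some $N>1$ solves
$$r^2N^{-2s/d}e_N^2=N/n .$$
Then $\Psi_n\le2N/n$ and $e_N\ge n^{-1/2}$. Lemma A.2 applies with $N'\ge cN/\log n$, or with $N'\ge cN$ under (4.2). Let $L=\max(1,\lfloor (N')^{1/d}\rfloor)$ and $M=L^d$, so that $2^{-d}N'\le M\le\max(1,N')\le N$. By (A.6) with $\alpha=d$ and $b=1/L$,
$$\mathfrak R_n^*\ge c\min\{r^2M^{-2s/d}e_N^2,\ M/n\}\ge c\min\{N/n,\ M/n\}\ge cN'/n .$$
This proves both lower bounds.

If $e_N\asymp N^{-\gamma}$ for $N\ge1$, then (4.2) holds. The two terms in $\Psi_n$ balance at $N=(nr^2)^{1/(2\sigma+1)}$, which gives (4.3). □

*Proof of Theorem 4.5.*

**(a)** Mendelson and Vershynin [2003, Theorem 1] prove that, for a class bounded by one and any probability measure $P$,
$$\mathcal N(\epsilon,\mathcal G,L^2(P))\le(2/\epsilon)^{C\,\mathrm{fat}(c\epsilon)},\qquad0<\epsilon<1.$$
Here $\mathrm{fat}(\epsilon)$ is the largest size of an $\epsilon$-shattered set, and $c,C$ are absolute. On any points $z_1,\dots,z_p$, let $S$ be the orthogonal projection onto the span of an empirical $\epsilon$-net. Its rank is bounded independently of the points, and its error in (2.2) is at most $\epsilon$. Hence $e_N\to0$.

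Suppose $\tau_n\to0$. Fix $N$ and a power of two $\lambda\ge1$, and take $h=\lambda h_n$, $b=h_n/\lambda$ and $\hat f=f_0$. Then $\Lambda_b\le b^{-d}\tau_n$. For large $n$, Theorem 4.2 gives
$$n^{2s/(2s+d)}\,\mathfrak R_n\le C\big\{\lambda^{2s}e_N^2+\lambda^{-2s}+\lambda^{-d}+N\lambda^d\tau_n\big\}.$$
Let $n\to\infty$, then $N\to\infty$, and then $\lambda\to\infty$. This shows that the left side tends to zero.

Conversely, let $a_0$ lie in a cube of probability $\tau_n$, and set $D(a,x)=ch_n^s\exp(-|a-a_0|^2/h_n^2)$. Since $1\in\mathcal G$, we have $D\in\mathcal M(\mathcal G)$ for small $c$. Also $V(D)\ge c\tau_nh_n^s$ and $\|D\|^2\le C/n$. Lemma A.1 gives $\mathfrak R_n\ge c\tau_n^2h_n^{2s}$.

Now fix a design. If $T$ has an atom, $\tau_n$ is at least its mass. If $\tau_n\not\to0$, then for some $\epsilon>0$ every level contains a dyadic cube of mass at least $\epsilon$. König's lemma gives a nested sequence of such cubes. Their intersection has mass at least $\epsilon$ and contains at most one point, so it is an atom.

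**(b)** For some $\epsilon>0$, there are $\epsilon$-shattered sets of every size. Take one of size $M=h_n^{-d}$. With $\omega$ uniform on $\{\pm1\}^M$, define the certificate $B_{ji}=\mathbb E[\omega_jg_\omega(z_i)]$. Then
$$B_{jj}=\mathbb E[\omega_j(g_\omega(z_j)-y_j)]\ge\epsilon .$$
The signs $\omega_j$ are orthonormal, so Bessel's inequality gives $\sum_jB_{ji}^2\le1$ for each $i$. Thus $\|B\|_F^2\le M$. Lemma A.3 with $\alpha=d$ and $b=h_n=1/L$ yields $V(D)\ge c\epsilon h_n^s$ and $\|D\|^2\le C/n$. Lemma A.1 completes the proof. □

*Proof of Corollary 4.6.* Take $h\asymp(nr^2)^{-1/(2s+2\beta+d)}$, and choose $b$ as in the upper bound of Theorem 4.4. Let $R_i=T_i$, and let $S$ average over units whose prescriptions share a dyadic cube of side $h$. Then $\|S\|_F^2\le h^{-d}$ and $\rho\le Crh^\beta$. With $\hat f=f_0$, Theorem 4.2 bounds the risk by $C\{r^2h^{2s+2\beta}+1/(nh^d)\}$.

For the lower bound, let $D(a,x)=ch^{s+\beta}\exp(-|a-\theta(x)|^2/h^2)$. For small $c$, each of its curves has $\|\cdot\|_s\le1$. The curves at prescriptions $t$ and $t'$ differ in $[\cdot]_s$ by at most
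$$Cch^\beta\min(1,|t-t'|/h)\le|t-t'|^\beta.$$
In every design, $V(D)=ch^{s+\beta}$ and $\|D\|^2\le Ch^{2s+2\beta+d}$. Lemma A.1 gives the matching bound $cr^2h^{2s+2\beta}$. □

### A.6 Multidimensional treatments

*Proof of Theorem 5.1.*

**Lower bound.** First apply (A.6) with $M=1$ and $B=(1)$. Optimizing $b$ gives the rate with exponent $s/(d-\alpha)$.

Next let $M=L^\alpha$ and $b=1/L$. Lemma A.2 with $N=CM$ supplies (A.4) with $t\ge cM^{-\gamma}=cb^{\alpha\gamma}$. The right side of (A.6) is then at least $c\min\{r^2b^{2(s+\alpha\gamma)},\,b^{-d}/n\}$. Optimizing $L$ gives the rate with exponent $(s+\alpha\gamma)/d$. Since $nr^2\ge1$, the larger of the two bounds is the one with the smaller exponent.

**Upper bound.** Put $v=(nr^2)^{1/(2\sigma+1)}$ and $b_0=v^{-1/(d-\alpha)}$. Let $h$ be the smallest bandwidth at least $v^{-1/d}$. Let $b_1$ be the smallest bandwidth at least $\max\{b_0,(\log n/n)^{1/d}\}$. Since $1\le v\le\sqrt n$, we have $b_1\le h$.

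We use a separate smoother at each scale:
$$w_i(a)=K_h(T_i,a)+\sum_{b_1\le b<h}\ \sum_jS^{(b)}_{ji}\{K_b(T_j,a)-K_{2b}(T_j,a)\},$$
where $S^{(b)}$ attains the minimum in (2.2) with budget $N_b$. The identity in the proof of Theorem 3.1 telescopes over the scales, and different scales are orthogonal in $L^2(\mathcal A)$. The proof of Theorem 4.2, with $\hat f=f_0$ and $\Lambda_b\le\Lambda b^{\alpha-d}$, therefore bounds the risk by
$$Cr^2\Big(b_1^s+\sum_bb^se_{N_b}\Big)^2+\frac Cn\Big(h^{-d}+\sum_bN_bb^{\alpha-d}\Big).$$

Let $\kappa=s-\gamma(d-\alpha)$. Set $b_*=h$ if $\kappa\ge0$ and $b_*=b_0$ otherwise, and choose
$$N_b=v\,b^{d-\alpha}(b/b_*)^{\kappa/(2\gamma)}.$$
The bound $e_N\le CN^{-\gamma}$ holds for all $N>0$ because $e_N\le1$. If $\kappa\ne0$, both sums are geometric:
$$\sum_bN_bb^{\alpha-d}\le Cv,\qquad\sum_bb^se_{N_b}\le Cv^{-\gamma}b_*^\kappa\sum_b(b/b_*)^{\kappa/2}\le Cv^{-\sigma}.$$
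Also $b_1^s\le C(v^{-\sigma}+n^{-1/2})$. The risk is thus at most $C(r^2v^{-2\sigma}+v/n)$, as claimed. If $\kappa=0$, each sum gains a factor $O(\log n)$. □

### A.7 Expected regret in policy learning

*Proof of Theorem 5.2.*

**Upper bound.** Each blockwise estimator has mean-squared error at most $\epsilon^2:=C\Psi_{n'}$. A median errs by more than $y\epsilon$ only if at least $J/2$ blocks do. By Chebyshev's inequality and independence, this has probability at most $(2/y)^J$ for $y\ge1$. A union bound over $\Theta$ gives $(4/y)^J$. Integrating over $y$ bounds the expected largest error by $8\epsilon$. Regret is at most twice that error.

**Lower bound.** Choose $M=L^d\asymp(n/\log n)^{1/(2\sigma+1)}$. Lemma A.2 gives a certificate satisfying (A.4) with $t\ge cM^{-\gamma}$. Use the design of Lemma A.3 with $\alpha=d$ and $b=1/L$, and identify the cells with the group $\mathbb Z_L^d$.

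Let $\Theta$ consist of the policies $\theta_v(x)=x+v/L\pmod1$ for $v\in\mathbb Z_L^d$. Each has a uniform prescription. Let $D_u$ be obtained from $D$ by moving the treatment bump with index $j$ to cell $j+u$. Then $D_u\in\mathcal M(\mathcal G)$, and the value of $\theta_v$ under the reward $\lambda D_u$ is
$$c\lambda L^{-s}\bar B_{v-u},\qquad\text{where }\bar B_k=\frac1M\sum_iB_{i+k,i}.$$
We have $\bar B_0\ge t$ and $\sum_k\bar B_k^2\le\|B\|_F^2/M\le8t^2$. So at most $32$ shifts $k$ have $\bar B_k\ge t/2$. Call a choice $v$ *successful* if $v-u$ is one of them. Any other choice has regret at least $c\lambda L^{-s}t/2$.

Since $L^{-s}t\ge cM^{-\sigma}\asymp\sqrt{M\log M/n}$, we can choose $\lambda\le1$ with $\lambda L^{-s}t=c_2\sqrt{M\log M/n}$ for a small constant $c_2$. Let $u$ be uniform and the noise standard normal. The mutual information between $u$ and the data is at most the largest divergence from the zero-reward law:
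$$I\le\tfrac n2\lambda^2\max_u\|D_u\|^2\le Cc_2^2\log M.$$
If $u$ were independent of the data, any rule would succeed with probability at most $32/M$. Data processing for the success event therefore bounds the actual success probability by $(I+\log2)/\log(M/32)$. This is at most $1/2$ for small $c_2$ and large $n$. The average regret is thus at least $c\sqrt{M\log M/n}\asymp(\log n/n)^{\sigma/(2\sigma+1)}$. □

### A.8 Unknown propensity

*Proof of Theorem 5.3.* The error of $\hat V^{\rm bal}$ equals
$$\frac1n\sum_i\{m_0(T_i,X_i)-V(\theta)\}+\frac1n\sum_i\{\Delta(T_i,X_i)-\hat\nu_i\Delta(A_i,X_i)\}+\frac1n\sum_i\hat\nu_i\{Y_i-m_0(A_i,X_i)\}.$$
The weights do not depend on the outcomes. By (2.1), the risk is therefore at most $C/n+C\,\mathbb EF(\hat\nu)$.

Since $\hat\nu$ minimizes $F$, it suffices to bound $\mathbb EF(\nu)$ for $\nu_i=w_i(A_i)/f_0(A_i\mid X_i)$, with $w_i$ as in the upper bound of Theorem 4.4. By (3.3),
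$$\mathbb E\,n^{-2}\sum_i\nu_i^2\le CN/n .$$

Condition on the covariates. The variables $\nu_i\phi(A_i)g(Z_i)$ are independent, with means $g(Z_i)\int w_i\phi$. By (3.2) with $\phi_i=g(Z_i)\phi$, the average inside $F$ has conditional mean at most $C(h^se_N+b^s)$ in absolute value, uniformly in $(\phi,g)$.

To control its fluctuation, symmetrize with independent signs. Given the data, the symmetrized process is sub-Gaussian for the metric
$$n^{-1}\Big(\sum_i\nu_i^2\Big)^{1/2}\|\cdot\|_{L^2(P)},$$
where $P$ gives $(A_i,Z_i)$ mass proportional to $\nu_i^2$. The unit Hölder ball has supremum-norm entropy at most $C\epsilon^{-d/s}$ [van der Vaart and Wellner, 1996, Theorem 2.7.1]. Since $s>d/2$, the products $\phi g$ have a finite uniform entropy integral. Dudley's inequality then bounds the second moment of the supremum by $C\,\mathbb E\,n^{-2}\sum_i\nu_i^2$.

Hence $\mathbb EF(\nu)\le C(r^2N^{-2s/d}e_N^2+N/n)$. Optimizing over $N$ proves the theorem. □

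### A.9 The entries of the table

For a class that is not learnable, inserting the certificates from the proof of Theorem 4.5(b) into (A.3) gives $e_N\ge\epsilon-\sqrt{N/M}$ for arbitrarily large $M$.

Indicator classes of VC dimension $k$ have $L^2$ covering numbers at most $C_k\epsilon^{-2k}$ [Haussler, 1995]. Projection onto the span of a net gives $e_N\lesssim N^{-1/(2k)}$.

For the Hölder ball, projection onto piecewise polynomials gives $e_N\lesssim N^{-\beta/k}$. For monotone functions, use $S=I$ when $p\le N$. Otherwise, sort the points and average within $\lfloor N\rfloor$ groups of nearly equal size. This gives $e_N\lesssim1/N$.

For the matching lower bounds, suppose the symmetric convex hull of $\mathcal G$ realizes every vector in $\{\pm\epsilon\}^p$ on some $p$ points. Then $\epsilon I$ is a certificate, and (A.3) gives $e_{p/4}\ge\epsilon/2$. This applies to the Hölder ball with $\epsilon\asymp p^{-\beta/k}$, using disjoint bumps. It applies to monotone functions with $\epsilon=1/(2p)$, using threshold functions.

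For a finite-dimensional class, project onto its span. The lower bound $c/n$ is Lemma A.1 with $D=1$.

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

M. Bonvini and E. H. Kennedy. Fast convergence rates for dose-response estimation. *arXiv:2207.11825*, 2022.

X. Chen and W. Y. Gao. Thin sets are not equally thin: Minimax learning of submanifold integrals. *arXiv:2507.12673*, 2025.

K. Colangelo and Y.-Y. Lee. Double debiased machine learning nonparametric inference with continuous treatments. *arXiv:2004.03036*, 2020.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1):238–270, 1994.

W. J. Gordon. Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis*, 8(1):158–177, 1971.

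D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49(6):3206–3227, 2021.

J. Kaddour, Y. Zhu, Q. Liu, M. J. Kusner, and R. Silva. Causal effect inference for structured treatments. *arXiv:2106.01939*, 2021.

N. Kallus and M. Uehara. Doubly robust off-policy value and gradient estimation for deterministic policies. *arXiv:2006.03900*, 2020.

N. Kallus and A. Zhou. Policy evaluation and optimization with continuous treatments. *arXiv:1802.06037*, 2018.

E. H. Kennedy, Z. Ma, M. D. McHugh, and D. S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. *Journal of the Royal Statistical Society, Series B*, 79(4):1229–1245, 2017.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152(1):37–55, 2003.

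W. Mou, P. Ding, M. J. Wainwright, and P. L. Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. *arXiv:2301.06240*, 2023.

H. Namkoong, I. Scheinfeld, Y. Xu, and S. Zheng. Triply robust estimation for continuous treatments: Curvature-aware debiasing beyond the $n^{-4/5}$ barrier. Manuscript, n.d.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, pages 335–421. IMS, 2008.

S. Sengupta and K. Imai. Balancing covariates for continuous treatments by exploiting continuity. *arXiv:2610.41186*, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

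A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
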